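\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\x{{\bf x}}
\def\a{{\bf a}}
\def\e{{\bf e}}
\def\vv{{\bf v}}
\def\0{{\bf 0}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Ent{\mathsf{H}}
\def\Inf{\mathsf{I}}
\def\kl{{\rm kl}}

\title{Minimax Regret and Memory for Prediction\\ with Sliding-Window Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tracking of a growing set of experts is considered in the case when each expert is a ridge
regression fitted to a window of the observed series. For the square loss, signals of dimension $d$,
$T$ steps and $k$ switches, the minimax regret is shown to be
$2k\ln(T/k)+k\min\{2\ln T,\,d\ln(T/k)\}+O(k)$.
Thus, for $k=T^{o(1)}$, the price $4\ln T$ per switch in the bound of V'yugin and Trunov for the
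{\bf GMPP} algorithm is asymptotically optimal exactly when $d\ge2$. For $d\ge3$ the lower bound
persists for windows as long as $T/(4k)$. The trade-off between regret and memory is also found.
For $d\ge3$ and a fixed window size, $(d/2-1+o(1))T\log_2T$ bits are necessary and sufficient to
attain the price $4\ln T$.
\end{abstract}

\section{Introduction}

A time series whose law changes from time to time can be predicted by fitting many local models and
letting them compete. \citet{VyT2023} proposed the following scheme of this kind. At every step a
ridge regression is fitted to the last $h$ observations. This function is frozen and remains an
expert for the rest of the game. Their algorithm {\bf GMPP} combines all the experts built so far.
It uses the Aggregating Algorithm of \citet{Vov1998} and the weight updates of \citet{HeW98} and
\citet{BoW2002}.

The benchmark is a composite expert, that is, a sequence of experts with at most $k$ switches in $T$
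steps. For the square loss and responses in $[-1,1]$, the analysis of {\bf GMPP} gives the regret
$(4k+6)\ln T+O(k\ln\ln T)$. Growing sets of experts were studied earlier by \citet{Sha2011} and
\citet{MoM2017}; the bound of the latter, at the same learning rate, is $(4k+4)\ln T$. In both bounds
a switch costs $2\ln T$ for its time and $2\ln T$ for the name of the new expert. Both algorithms keep
every expert. V'yugin and Trunov point out this drawback and report that the number of experts was
restricted in applications.

One may hope to improve both the regret and the memory, because these bounds make no use of the origin
of the experts. The experts are linear functions of a $d$-dimensional signal, and two consecutive
experts share all but one of their training examples. Moreover, an adversary can influence the experts
only through the data on which Predictor is being scored.

The known lower bounds do not cover this situation. For the square loss, \citet{HKW98} and
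\citet{Vov1998} show that the coefficient in the static bound $2\ln N$ is optimal when the adversary
chooses the forecasts of the $N$ experts. For static linear regression, \citet{Vov2001} obtains the
leading term $d\ln T$, and the lower bound of \citet{GGHS2019} is within $O(\ln\ln T)$ of it. Sharp
results on the cost of a switch are known for the logarithmic loss (\citealt{Mer1993}) and the mixloss
(\citealt{AKCV2016}). \citet{KoS2008} compete with all piecewise linear predictors, a larger class for
which the regret grows with $d$. The memory bounds of \citet{SWXZ2022} and \citet{PeR2023} concern
experts that are supplied from outside and need not be stored. \citet{ABH2026} prove a conditional
lower bound for polynomial-time tracking of recurring points in growing dimension.

The main result of this work (Theorem~\ref{th-main}) determines the minimax regret against window
experts up to an additive constant per switch. With $n=T/k$, it equals
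$$
2k\ln n+k\min\{2\ln T,\ d\ln n\}+O(k).
$$
For one switch this is $3\ln T+O(1)$ when $d=1$ and $4\ln T+O(1)$ when $d\ge2$. The overlap of the
windows is of no help: for $d\ge3$ one switch costs $4\ln T+O(1)$ even if $h=T/4$, when the series
contains only four disjoint windows.

The second result (Theorems~\ref{th-mem} and~\ref{th-trade}) concerns a Predictor that has $s\ge\ln2$
nats of memory per expert, that is, $sT/\ln2$ bits in all. Its minimax regret is
$$
2k\ln n+k\max\bigl\{d\ln n-2s,\ \min\{2\ln T,\ d\ln n\}\bigr\}+O(k\ln\ln T).
$$
In particular, for $d\ge3$ and $k=T^{o(1)}$, keeping only $o(T)$ experts raises the price of a switch
from $4\ln T$ to $(d+2)\ln T$.

Both lower bounds come from one construction. The source first emits pure noise, which makes the
learning method produce many different experts. It then uses some of these experts as generators.
To lose only a constant per switch, the source chooses its signals by running repeated sequential tests
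with decreasing amplitudes. The same device shows that Fixed Share with two experts is optimal for the
square loss up to a constant per switch (Corollary~\ref{cor-two}). We know of no earlier lower bound of
this precision for tracking under the square loss.

\section{Preliminaries}

\subsection{Prediction with window experts}

The signals $\x_t\in\mathbb{R}^d$ satisfy $\|\x_t\|\le1$ in the Euclidean norm, the responses $y_t$ lie
in $[-1,1]$, and $\lambda(\gamma,y)=(\gamma-y)^2$. Fix a window size $h\ge1$ and a parameter $\sigma>0$.
Expert $i$ forecasts $\a_i\cdot\x_t$ at the steps $t\ge i$, where $\a_i=\0$ for $i\le h$ and
$$
\a_i=A_i^{-1}\sum_{t=i-h}^{i-1}y_t\x_t,\qquad A_i=\sigma I+\sum_{t=i-h}^{i-1}\x_t\x_t'
$$
for $i>h$. This vector minimizes $\sigma\|\a\|^2+\sum_{t=i-h}^{i-1}\lambda(\a\cdot\x_t,y_t)$.
Comparison with $\a=\0$ gives $\|\a_i\|\le B$, where $B=\sqrt{h/\sigma}$.

\medskip
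\noindent{\bf Protocol 1}
{\small
\medskip\hrule\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Predictor is shown the last $\min\{h,t-1\}$ signal--response pairs (hence $\a_t$) and the signal $\x_t$.
\item From these and its memory state, Predictor computes a forecast $\gamma_t$.
\item The response $y_t$ is revealed, and Predictor updates its memory state.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

A composite expert is a sequence $E=(i_1,\dots,i_T)$ such that $i_t\le t$ for all $t$ and
$i_t\ne i_{t-1}$ for at most $k$ values of $t$.\footnote{\citet{VyT2023} also assign virtual forecasts to
experts that have not yet been built. Admitting them enlarges the comparison class, so our lower bounds
remain valid.} Throughout, $1\le k\le T$ and $n=T/k$. Put $H_T=\sum_t\lambda(\gamma_t,y_t)$ and
$L_T(E)=\sum_t\lambda(\a_{i_t}\cdot\x_t,y_t)$. The minimax regret is
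$$
R(T,k)=\inf_{\rm Predictor}\ \sup_{(\x_t,y_t)_{t\le T}}\Bigl(\E H_T-\min_E L_T(E)\Bigr).
$$
Predictor knows $T$ and $k$, and the expectation is over its random bits, if it uses any. We write
$R_S(T,k)$ for the same quantity when the memory state is a string of $S$ bits. The forecast and update
rules are arbitrary measurable maps that may depend on $t$. The window and the random bits are not
charged to the memory.

The data $\x_t=\0$, $y_t=0$ show that $R(T,k)\ge0$. We use the same pairs to pad a shorter sequence to
length $T$, which cannot decrease the regret. Our lower bounds are for the mean regret under a
distribution of data that does not depend on Predictor. Hence it suffices to prove them for
deterministic Predictors.

The letter $C$ denotes positive constants, not always the same, which depend only on $d$ and $\sigma$
unless stated otherwise.

\subsection{Aggregating Algorithm {\bf AA}}

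The square loss on $[-1,1]$ is $\frac12$-mixable (\citealt{Vov2001}): for any real forecasts
$f_1,\dots,f_N$ and any probability vector $(w_1,\dots,w_N)$ there is a forecast $\gamma$ such that
\begin{equation}\label{mix}
e^{-\lambda(\gamma,y)/2}\ge\sum_{i=1}^Nw_ie^{-\lambda(f_i,y)/2}\quad\mbox{for all }y\in[-1,1].
\end{equation}
Forecasts outside $[-1,1]$ are first clipped, which only increases the right side. The algorithm
{\bf AA} applies (\ref{mix}) with exponential weights. Its regret to any of $N$ strategies is at most
$2\ln N$.

For $0<\delta\le1$ let $\Gamma(\delta)=\delta\mathbb{Z}^d\cap[-B-1,B+1]^d$. This grid has at most
$((2B+3)/\delta)^d$ points.

\begin{lemma}\label{lem-round}
Let $\|\a\|\le B$, and fix a cube of the lattice $\delta\mathbb{Z}^d$ that contains $\a$. For any set of
$r$ steps, this cube has a vertex $\hat\a\in\Gamma(\delta)$ whose total loss on these steps exceeds that
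of $\a$ by at most $r\delta^2/4$.
\end{lemma}
\emph{Proof.} Round the coordinates of $\a$ at random, independently and without bias. The expected
extra loss at step $t$ is the variance of $\hat\a\cdot\x_t$, which is at most $\delta^2/4$. $\Box$

\subsection{Entropy and densities}

Entropy $\Ent$ and mutual information $\Inf$ are measured in nats. Besides the chain rules, we use two
standard facts. First,
\begin{equation}\label{code}
\Ent(X\mid Y)\le\E\ln\frac1{q(X\mid Y)}\quad\mbox{if }q\ge0\mbox{ and }\sum_xq(x\mid y)\le1\mbox{ for all }y.
\end{equation}
In particular, a random vector in $\mathbb{Z}^d$ with a bounded second moment has bounded entropy.
Second, $\Ent(X)\ge-\ln\Prob(X=X')$, where $X'$ is an independent copy of $X$.

Let $\kl(p,q)$ be the relative entropy between the distributions on $\{-1,1\}$ with means $p$ and $q$.

\begin{lemma}\label{lem-kl}
If $0\le\varepsilon\le1$ and $|p|,|q|\le\varepsilon/2$, then $2\,\kl(p,q)\le(1+\varepsilon^2)(p-q)^2$.
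\end{lemma}
\emph{Proof.} The function $\kl(\cdot,q)$ and its derivative vanish at $q$. Its second derivative at $u$
is $1/(1-u^2)$, which is at most $1+\varepsilon^2$ for $|u|\le\varepsilon/2$. $\Box$

\medskip
We also use Hoeffding's lemma: $\E e^{u(y-\E y)}\le e^{u^2/2}$ for $y\in[-1,1]$ and real $u$. Finally,
we need the following result of \citet{BoC2014}.

\begin{lemma}\label{lem-dens}
If $l$ independent random vectors in $\mathbb{R}^d$ have densities bounded by $M$, then their sum has a
density bounded by $(e/l)^{d/2}M$.
\end{lemma}

\section{Lower bound for tracking of subsample generators}

\subsection{A source that hides its switches}

We start with the idea of the construction. By Lemma~\ref{lem-kl}, the regret is almost twice the
information that the responses reveal about the source, provided that the signals are small. The use of
nearly fair responses for this purpose is classical (see \citealt{HKW98}). Signals of a constant size
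$\varepsilon$, however, determine the time of a switch only to within $\varepsilon^{-2}$ steps. This loses
about $\ln(1/\varepsilon)$ per switch, while Lemma~\ref{lem-kl} loses about $\varepsilon^2\ln T$. No choice
of $\varepsilon$ makes both losses bounded.

We therefore let the source run one sequential test after another, as in the scheme of \citet{Pag1954},
and use a signal of size $r^{-1/3}$ at step $r$ of each test. The squares of these sizes have a divergent
sum, so a test started before the switch ends soon. The fourth powers have a convergent sum, so the loss
in Lemma~\ref{lem-kl} is bounded.

For an integer $m\ge2$, let $[\theta]=\lfloor\sqrt m\,\theta\rfloor$, where the integer part is taken in
each coordinate.

\begin{proposition}\label{prop-hide}
Let $\theta_0=\0$, and let $\theta_1,\dots,\theta_k$ be random vectors of norm at most $1/2$ such that
\begin{equation}\label{gap}
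\Prob(\|\theta_j-\theta_{j-1}\|\le z)\le\kappa z\quad\mbox{for all }z\ge1/m\mbox{ and }1\le j\le k.
\end{equation}
Let $F$ be any random element on the same space. There is a random source of $(d+1)mk$ pairs
$(\x_t,y_t)$ with the following properties.

1) Given all $\theta_j$, $F$ and the earlier random choices, the response $y_t\in\{-1,1\}$ has mean
$p_t=\theta_{j(t)}\cdot\x_t$, where the index $j(t)\in\{0,\dots,k\}$ is nondecreasing in $t$.

2) If each forecast $\gamma_t$ is a function of $F$, the earlier pairs and $\x_t$, then
$$
\E\sum_t\bigl(\lambda(\gamma_t,y_t)-\lambda(p_t,y_t)\bigr)\ge
2k\ln m+2\Ent([\theta_1],\dots,[\theta_k]\mid F)-Ck,
$$
where $C$ depends only on $d$ and $\kappa$.
\end{proposition}

\emph{Proof.} The source works in $k$ epochs. Epoch $j$ has a first stage of $m$ steps, which hides the
switch from $\theta_{j-1}$ to $\theta_j$, and a second stage of $dm$ steps, which reveals $\theta_j$.

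\smallskip
{\bf Hints.} The signals of epoch $j$ will depend on a hint $G_j$. Let
$\Delta=\|\theta_j-\theta_{j-1}\|_\infty\le1$. If $\Delta<1/m$, put $G_j=*$ and $g=1/m$. Otherwise choose
$\vv\in\{\pm\e_1,\dots,\pm\e_d\}$ with $\vv\cdot(\theta_j-\theta_{j-1})=\Delta$, and let $g$ be the largest
number of the form $2^{-l}$ with $3g\le\Delta$. There is an integer multiple $b$ of $g$ such that
\begin{equation}\label{sep}
\vv\cdot\theta_{j-1}\le b-g,\qquad\vv\cdot\theta_j\ge b+g.
\end{equation}
Make these choices by a fixed rule and put $G_j=(\vv,g,b)$.

In both cases $g\ge\max\{\Delta,1/m\}/6$. So (\ref{gap}) gives $\Prob(g\le z)\le Cz$ for all $z>0$.
For $g=2^{-l}$ there are at most $2^{l+1}$ values of $b$, since $|b|\le1/2$. Apply (\ref{code}) with
$q(*)=1/2$ and $q(\vv,g,b)=g^2/(8d)$. We obtain
\begin{equation}\label{hint}
\E\ln(1/g)\le C,\qquad\Ent(G_j)\le C.
\end{equation}

{\bf First stage.} Let $G_j\ne*$. The stage consists of consecutive trials and is cut off after $m$
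steps. At step $r$ of a trial the signal is $\varepsilon_r\vv$, where $\varepsilon_r=r^{-1/3}$. Denote the
responses within the trial by $y_{(1)},y_{(2)},\dots$ and put
$$
Z_r=\sum_{u=1}^r\varepsilon_u(y_{(u)}-b\varepsilon_u).
$$
The trial ends at the first $r$ with $Z_r\le-1/g$.

Consider a trial that is not cut off. If its generator is $\theta_j$, then $e^{-2gZ_r}$ is a
supermartingale by (\ref{sep}) and Hoeffding's lemma. By the maximal inequality, the trial ever ends with
probability at most $e^{-2}<1/2$. If its generator is $\theta_{j-1}$, the same two facts give
$\E e^{gZ_r}\le\exp(-\frac12g^2\sum_{u\le r}\varepsilon_u^2)$ for the unstopped sums. The duration $\tau$
of the trial then satisfies
$$
\Prob(\tau>r)\le\Prob(Z_r>-1/g)\le\exp(1-g^2r^{1/3}/2).
$$
Hence $\E\tau^2\le D^2$, where $D=C_0g^{-6}$ and $C_0\ge1$ is an absolute constant.

Put $M_j=\max\{1,\lfloor m/(2D)\rfloor\}$. Given $\theta_1,\dots,\theta_k$ and $F$, choose
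$J_j\in\{1,\dots,M_j\}$ uniformly and independently for different $j$. The trials $1,\dots,J_j-1$ use the
generator $\theta_{j-1}$, and all later trials use $\theta_j$. If the stage is cut off before trial $J_j$
starts, the switch is made at the end of the stage. If $G_j=*$, the same formula gives $M_j=J_j=1$; in
this case the switch is made at once and all $m$ signals are zero. Since $M_j\ge m/(4D)$, (\ref{hint})
implies
\begin{equation}\label{logM}
\E\ln M_j\ge\ln m-C.
\end{equation}

{\bf Second stage.} The generator is $\theta_j$. For each coordinate $c=1,\dots,d$ in turn, the source
presents the signals $(r/m)\e_c$, $r=1,\dots,m$. After $r$ of them, the least squares estimate of this
coordinate of $\theta_j$ is unbiased and has variance at most
\begin{equation}\label{var}
\Bigl(\sum_{u\le r}(u/m)^2\Bigr)^{-1}\le3m^2/r^3.
\end{equation}
The final estimates form a vector $\hat\theta_j$ with $\E\|\hat\theta_j-\theta_j\|^2\le3d/m$. Put
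$\hat\theta_0=\0$. The source is now defined, and it has property 1).

\smallskip
{\bf Information in the responses.} Let $Y$, $G$, $J$, $\theta$ and $[\theta]$ denote the lists of all
$y_t$, $G_j$, $J_j$, $\theta_j$ and $[\theta_j]$. The integer vector $[\theta_j]-[\hat\theta_j]$ has a
bounded second moment, so $\Ent([\theta_j]\mid Y)\le C$.

Next we show that $\Ent(J_j\mid G,Y)\le C$. Condition on a value of $G$ with $M_j\ge2$, since otherwise
$J_j$ is known. Then $M_jD\le m/2$. Let $\hat J$ be the number of trials started in epoch $j$; it is a
function of $G$ and $Y$. Given $\theta$ and $J$, the total uncut duration of the first $J_j-1$ trials has
mean at most $m/2$ and variance at most $M_jD^2$. By Chebyshev's inequality,
$$
\Prob(\hat J<J_j)\le4M_jD^2/m^2\le1/M_j.
$$
Also $\Prob(\hat J-J_j\ge r)\le2^{-r}$, because this event requires $r$ trials with generator $\theta_j$
to end. Apply (\ref{code}) with
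$$
q(i)=\frac1{2M_j}+2^{\,i-\hat J-2}\,{\bf 1}\{i\le\hat J\},\qquad1\le i\le M_j.
$$
It bounds the conditional entropy by $\ln(2M_j)/M_j+3\ln2\le C$.

Together with (\ref{hint}) and (\ref{logM}), these estimates give
\begin{align}
\Inf(\theta,J;Y\mid F,G)&\ge\Ent([\theta]\mid F,G)+\Ent(J\mid[\theta],F,G)-\Ent([\theta],J\mid G,Y)\nonumber\\
&\ge\Ent([\theta]\mid F)-\Ent(G)+\sum_{j=1}^k\E\ln M_j-Ck\nonumber\\
&\ge\Ent([\theta]\mid F)+k\ln m-Ck.\label{info}
\end{align}

{\bf From information to regret.} Let ${\cal F}_t$ be generated by $F$, $G$ and $y_1,\dots,y_{t-1}$. The
signals $\x_1,\dots,\x_t$, and hence $\gamma_t$, are ${\cal F}_t$-measurable. Put
$\bar p_t=\E(p_t\mid{\cal F}_t)$. By the chain rule, the left side of (\ref{info}) equals
$\sum_t\E\,\kl(p_t,\bar p_t)$. Since $|p_t|,|\bar p_t|\le\|\x_t\|/2$, Lemma~\ref{lem-kl} gives
\begin{align*}
\E\bigl(\lambda(\gamma_t,y_t)-\lambda(p_t,y_t)\bigr)&=\E(\gamma_t-p_t)^2\ge\E(\bar p_t-p_t)^2\\
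&\ge2\,\E\,\kl(p_t,\bar p_t)-\E\bigl[\|\x_t\|^2(\bar p_t-p_t)^2\bigr].
\end{align*}
It remains to show that the subtracted terms add up to at most $C$ in each epoch. Replacing $\bar p_t$ by
another ${\cal F}_t$-measurable forecast can only increase such a term.

In the first stage of epoch $j$ we use the forecast $\hat\theta_{j-1}\cdot\x_t$. The steps before the
switch contribute at most $m\,\E\|\hat\theta_{j-1}-\theta_{j-1}\|^2\le3d$. Given $\theta$ and everything up
to the switch, the expected number of trials with generator $\theta_j$ is at most $2$. These trials
contribute at most
$$
2\,\E\|\hat\theta_{j-1}-\theta_j\|^2\sum_{r\ge1}r^{-4/3}\le C.
$$
In the second stage we use the forecast given by the current least squares estimate, and zero for $r=1$.
By (\ref{var}), each coordinate contributes at most
$$
1+\sum_{r=2}^m\Bigl(\frac rm\Bigr)^4\frac{3m^2}{(r-1)^3}\le1+\frac{24}{m^2}\sum_{r=2}^mr\le25.
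$$
Summing over $t$ and using (\ref{info}), we obtain property 2). $\Box$

\begin{corollary}\label{cor-two}
In the classical game with two experts, whose forecasts are chosen by the adversary, the minimax
square-loss regret against sequences with at most $k$ switches is $2k\ln(T/k)+O(k)$.
\end{corollary}
\emph{Proof.} There are at most $2(en)^k$ such sequences, so {\bf AA} gives the upper bound. For the lower
bound we may assume $n\ge4$. Apply Proposition~\ref{prop-hide} with $d=1$, $m=\lfloor n/2\rfloor$,
$\kappa=2$ and $\theta_j$ alternating between $0$ and $1/2$. The experts forecast $0$ and $\x_t/2$. $\Box$

\subsection{Experts trained on noise}

In our game the generators $\theta_j$ have to be experts built from earlier data. These data must be
unpredictable, since otherwise Predictor would earn a negative regret on them. We use \emph{noise of
radius $\rho$}: the signals are uniform in the ball $\|\x\|\le\rho$, the responses are fair signs, and all
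of them are independent. We assume that
\begin{equation}\label{rho}
0<\rho\le\frac{\min\{1,\sigma\}}{4\sqrt h}.
\end{equation}
Then $\rho B\le1/4$ and $\|A_i\|\le\sigma+h\rho^2\le2\sigma$.

\begin{lemma}\label{lem-ball}
Let $i>h$, and let the data before step $i$ be noise of radius $\rho$. Let $1\le l\le h$, and let $\a$ be
a vector of norm at most $B$ determined by the data before step $i-l$. Conditionally on these data, for
every $z>0$,
$$
\Prob(\|\a_i-\a\|\le z)\le C\Bigl(\frac z{\rho\sqrt l}\Bigr)^d.
$$
\end{lemma}
\emph{Proof.} The vectors $\xi_t=y_t\x_t$ are independent and uniform in the ball of radius $\rho$. Put
$\varphi(\xi)=\xi-(\xi\cdot\a)\xi$. Then
$$
A_i(\a_i-\a)=\sum_{t=i-h}^{i-1}\varphi(\xi_t)-\sigma\a.
$$
On the ball, the derivative of $\xi\mapsto(\xi\cdot\a)\xi$ has norm at most $2\rho B\le1/2$. Hence
$\varphi$ is injective there and its Jacobian is at least $2^{-d}$. So the last $l$ terms of the sum are
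conditionally independent with densities at most $C\rho^{-d}$, while the other terms are fixed. By
Lemma~\ref{lem-dens}, $A_i(\a_i-\a)$ has a conditional density at most $C(\rho\sqrt l)^{-d}$. If
$\|\a_i-\a\|\le z$, this vector lies in the ball of radius $2\sigma z$ about the origin. $\Box$

\medskip
The lemma applies, in particular, to $\a=\a_{i'}$ with $i'<i$ and any $l\le\min\{h,i-i'\}$.

\subsection{The minimax regret}

\begin{theorem}\label{th-main}
1) For every $h$,
$$
R(T,k)\le2k\ln n+k\min\{2\ln T+2,\ d\ln n+C\ln(h+1)\}.
$$
2) Let $h\le n/4$, and for $d=2$ let also $h\ln(eh)\le T$. Then
$$
R(T,k)\ge2k\ln n+k\min\{2\ln T,\ d\ln n\}-Ck.
$$
3) For fixed $d$, $\sigma$ and $h$, uniformly over $1\le k\le T$,
$$
R(T,k)=2k\ln n+k\min\{2\ln T,\ d\ln n\}+O(k).
$$
\end{theorem}

\emph{Proof.} 1) There are at most $(en)^k$ sets of switching times, and hence at most $(enT)^k$ composite
experts. Applying {\bf AA} to them gives the first bound. For the second, apply {\bf AA} to the sequences
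of points of $\Gamma(n^{-1/2})$ that start at $\0$ and switch at most $k$ times. Their number is at most
$(en(2B+3)^dn^{d/2})^k$. By Lemma~\ref{lem-round}, the best of them loses at most $T/(4n)=k/4$ more than
the best composite expert.

\smallskip
2) Put $m=\lfloor n/(2d+2)\rfloor$. If $m<2$, then $n$ is bounded and the claim follows from $R(T,k)\ge0$.
So let $m\ge2$, and note that $m\ge n/(4d+4)$.

Let $\Prob_0$ be the law of $T_0=\lfloor T/2\rfloor$ steps of noise with equality in (\ref{rho}).
Consider the experts $h+1,\dots,T_0+1$; their number $N$ is at least $T/4$. Call such an expert good if
$\|\a_i\|\le1/2$. Since $\E_0\|\a_i\|^2\le h\rho^2/\sigma^2\le1/16$, each expert is good with probability
at least $3/4$. Therefore the event $\Omega$ that at least $N/2$ experts are good has
$\Prob_0(\Omega)\ge1/2$.

Draw the first $T_0$ pairs from $\Prob_0(\cdot\mid\Omega)$ and denote them by $F$. Given $F$, choose $k$
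good experts uniformly and independently, and let $\theta_1,\dots,\theta_k$ be their vectors. Continue the
data with the source of Proposition~\ref{prop-hide}, which takes at most $T/2$ steps. Let $E$ be the
composite expert that starts with Expert 1 and then follows the generators of this source.

On the first $T_0$ steps Predictor gains $U=\sum_{t\le T_0}(2\gamma_ty_t-\gamma_t^2)$ relative to $E$.
Hoeffding's lemma gives $\E_0e^{U/2}\le1$. By Jensen's inequality,
\begin{equation}\label{gain}
\E_0(U\mid\Omega)\le2\ln\E_0(e^{U/2}\mid\Omega)\le2\ln2.
\end{equation}

Let $\Phi(z)$ be the probability that two good experts, chosen independently as above, are at distance at
most $z$. Put $\psi(u)=\min\{1,u^d\}$. Lemma~\ref{lem-ball} with $l=\min\{h,|i-i'|\}$ gives
\begin{equation}\label{coll}
\Phi(z)\le\frac8{N^2}\sum_{i,i'}\Prob_0(\|\a_i-\a_{i'}\|\le z)
\le C\Bigl(\frac1T+\frac1T\sum_{l=1}^h\psi\bigl(z\sqrt{h/l}\bigr)+\psi(z)\Bigr).
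\end{equation}
Since $\psi(u)\le u$ and $\sum_{l\le h}\sqrt{h/l}\le2h\le T$, we get $\Phi(z)\le C(1/T+z)$. This proves
(\ref{gap}) for $j\ge2$ with $\kappa=C$. For $j=1$, Lemma~\ref{lem-ball} with $\a=\0$ and $l=h$ gives
$\Prob(\|\theta_1\|\le z)\le\frac4N\sum_i\Prob_0(\|\a_i\|\le z)\le C\psi(z)\le Cz$.

Now take $z=\sqrt{d/m}$. The middle term in (\ref{coll}) is at most
$$
\frac CT\Bigl(\frac hn\Bigr)^{d/2}\sum_{l=1}^hl^{-d/2}\le
\begin{cases}
Cn^{-1/2}\,h/T,&d=1,\\
Cn^{-1}\,h\ln(eh)/T,&d=2,\\
C/T,&d\ge3.
\end{cases}
$$
In all cases $\Phi(\sqrt{d/m})\le C(1/T+n^{-d/2})$. Two vectors with the same value of $[\,\cdot\,]$ are
at distance at most $\sqrt{d/m}$. Given $F$, the vectors $\theta_j$ are independent and identically
distributed. So the collision bound on entropy and Jensen's inequality give
$$
\Ent([\theta_1],\dots,[\theta_k]\mid F)\ge-k\ln\Phi(\sqrt{d/m})\ge k\min\Bigl\{\ln T,\ \frac d2\ln n\Bigr\}-Ck.
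$$
The claim follows from Proposition~\ref{prop-hide} and (\ref{gain}).

\smallskip
3) If the conditions of 2) fail, then $n$ is bounded in terms of $h$, and the lower bound follows from
$R(T,k)\ge0$. Otherwise use 2). The upper bound is given by 1). $\Box$

\medskip
If $k\le T^{1-2/d}$, then $d\ln n\ge2\ln T$, and the two bounds match with no dependence on the window.

\begin{corollary}
Let $d\ge3$ and $k\le T^{1-2/d}$. Then $R(T,k)=2k\ln(T^2/k)+O(k)$, uniformly over all window sizes
$h\le T/(4k)$.
\end{corollary}

\section{Tracking with bounded memory}

In this section $h$ is fixed, and the constants may depend on it. The memory per expert is
$s=(S\ln2)/T$ nats.

\subsection{Lower bound}

After the noise, Predictor knows on average about $s$ nats about each expert. Whatever else is needed to
specify the next generator must be learned again. The argument is the entropy bound familiar from the
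index problem of one-way communication (see \citealt{KNR1999} for this problem).

\begin{theorem}\label{th-mem}
For all $S\ge0$,
$$
R_S(T,k)\ge(d+2)k\ln n-2ks-Ck\ln(2+s).
$$
\end{theorem}

\emph{Proof.} Put $\beta=1/(2+s)$. We may assume that $\beta n\ge4\max\{d+1,h\}$, since otherwise the right
side is negative for a suitable $C$. Let
$$
m=\lfloor\beta n/(2d+2)\rfloor\ge2,\qquad T_0=T-(d+1)mk.
$$
The first $T_0$ pairs are noise of radius $\rho=\min\{1,\sigma\}/(4h)$. On these steps the expected regret
to Expert 1 is $\sum_t\E\gamma_t^2\ge0$.

Consider the experts $h+1,\dots,T_0-h+1$. Their norms are at most $h\rho/\sigma\le1/4$, and their number is
$N\ge T-\beta T/2-2h\ge(1-\beta)T\ge k$. Choose an ordered list $\iota$ of $k$ distinct indices among them,
uniformly and independently of the noise. Let $\theta_1,\dots,\theta_k$ be the corresponding vectors.
Lemma~\ref{lem-ball} with $l=1$ gives (\ref{gap}). Continue the data with the source of
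Proposition~\ref{prop-hide}. Let $F$ consist of Predictor's memory state after step $T_0$ and the last $h$
pairs of the noise. All later forecasts are functions of $F$ and of the data of this source.

Put $Q_i=[\a_i]$, and let $Q$ be the list of these $N$ variables. The data before step $i-1$ determine the
list $Q_{<i}$ of the preceding variables. Given these data, every value of $Q_i$ has probability at most
$Cm^{-d/2}$. Indeed, apply Lemma~\ref{lem-ball} with $l=1$, $z=\sqrt{d/m}$ and a fixed vector $\a$ of norm
at most $B$ that has this value of $[\a]$. Hence $\Ent(Q)\ge N(\frac d2\ln m-C)$. The last $h$ pairs of the
noise are independent of $Q$, so $\Ent(Q\mid F)\ge\Ent(Q)-S\ln2$.

The list $\iota$ is independent of $(Q,F)$ and contains each index with probability $k/N$. For a fixed
$\iota$, apply the chain rule in increasing order of the indices and add the remaining earlier variables to
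the condition. This gives
\begin{align*}
\Ent([\theta_1],\dots,[\theta_k]\mid F)&\ge\Ent([\theta_1],\dots,[\theta_k]\mid F,\iota)
\ge\frac kN\sum_i\Ent(Q_i\mid F,Q_{<i})\\
&=\frac kN\,\Ent(Q\mid F)\ge k\Bigl(\frac d2\ln m-\frac s{1-\beta}-C\Bigr).
\end{align*}
Here $s/(1-\beta)\le s+1$ and $\ln m\ge\ln n-\ln(2+s)-C$. It remains to apply
Proposition~\ref{prop-hide}. $\Box$

\subsection{Algorithm with a catalogue of experts}

The matching algorithm stores old experts approximately and without their order. After a switch it learns
the missing digits by a mixture over a grid. Mixtures of linear predictors over restart times appear in
\citet{KoS2008}, and thinning of the restart times goes back to \citet{Wil1996} (see also
\citealt{GLL2012}). Put
$$
V=\max\bigl\{n^{d/2}e^{-s},\ \min\{T,n^{d/2}\}\bigr\}.
$$
Our aim is the regret $2k\ln(nV)+O(k\ln\ln T)$. Assume that $T$ is large and put
$$
\ell=\lceil\ln^2T\rceil,\qquad K=\ell\lceil T/\ell^2\rceil,\qquad
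\Gamma=\Gamma(n^{-1/2}),\qquad\Gamma'=\Gamma(\ell^{-1/2}).
$$
Then $T/\ell\le K\le2T/\ell$. Divide the time into periods of $K$ steps; Expert $i$ belongs to the period of
step $i$. Round the coordinates of every $\a_i$ toward zero to multiples of $1/T$. This changes each
$L_T(E)$ by $O(1)$, so from now on we work with the rounded experts.

\smallskip
{\bf The catalogue.} The algorithm maintains a nonempty set ${\cal A}\subseteq\Gamma$, called the
catalogue. If $s<3$ or $n^{d/2}\le T$, we simply put ${\cal A}=\Gamma$; then $|{\cal A}|\le CV$.

Otherwise we say that \emph{records are kept}. In this case $V\ge T$. Partition the space into the half-open
cubes of the lattice $qn^{-1/2}\mathbb{Z}^d$, called cells. Here $q$ is the least positive integer for which
the number $\nu$ of cells that meet the ball $\|\a\|\le B$ is at most $Ke^{s-3}$. For any integer $q'\ge1$
the corresponding number of cells is at most $C(1+n^{d/2}/q'^{\,d})$. So $q$ exists, and its minimality
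implies
$$
(q+1)^d\le C(1+n^{d/2}e^{-s}/K).
$$
At the end of a period the algorithm records the set of cells that contain the experts of this period. The
catalogue consists of $\0$ and the points of $\Gamma$ in the closures of all cells recorded so far. It has at
most $1+T(q+1)^d$ points. Thus, in either case,
\begin{equation}\label{cat}
|{\cal A}|\le C\ell V.
\end{equation}
The number of possible records of one period is at most
$$
\binom{\nu+K}K\le\bigl(e(1+\nu/K)\bigr)^K\le e^{(s-1)K}.
$$
So all the records take at most $S-T/\ln2+\ell$ bits.

\smallskip
{\bf The units.} The algorithm aggregates auxiliary strategies, called units. A unit has a fixed vector $\a$,
forecasts $\a\cdot\x_t$ and carries a weight. There is a permanent unit with vector $\0$ and initial weight
$1$. There is a \emph{short} unit for each point of $\Gamma'$, with initial weight $0$. Further units, called
\emph{copies} and \emph{long} units, are created during the game.

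\medskip
\noindent{\bf Algorithm with a catalogue}
{\small
\medskip\hrule\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item {\bf Mixing Update.} Add $1/(n|\Gamma'|)$ to the weight of each short unit. If records are kept, create
a copy with vector $\a_t$ and weight $0$, and add $1/(nT)$ to the weight of each copy created in the current
period. Normalize the weights.
\item Receive $\x_t$, choose $\gamma_t$ by (\ref{mix}), and receive $y_t$.
\item {\bf Loss Update.} Multiply the weight of each unit by $e^{-\lambda(\a\cdot\x_t,y_t)/2}$, where $\a$ is
its vector. Normalize the weights.
\item If $K$ divides $t$ and records are kept, record the cells of this period, using its copies. Then delete
all copies of weight less than $1/K$.
\item If $\ell$ divides $t$, create a group of long units, one for each point of the current catalogue. Divide
the total weight of the short units equally among them, and set the weights of the short units to $0$. If $K$
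divides $t$, divide an additional weight $1/\ell$ equally among the units of this group.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

\begin{theorem}\label{th-trade}
Uniformly over $T\ge3$, $1\le k\le T$ and $S\ge T$,
$$
R_S(T,k)=2k\ln n+k\max\bigl\{d\ln n-2s,\ \min\{2\ln T,\ d\ln n\}\bigr\}+O(k\ln\ln T).
$$
\end{theorem}

\emph{Proof.} The lower bound follows from Theorems~\ref{th-main} and~\ref{th-mem}. The latter is needed only
for $s\le d\ln T$, when $\ln(2+s)=O(\ln\ln T)$. For the upper bound we may assume that $T$ is large, since the
forecast $0$ has regret at most $T$. We analyze the algorithm above.

\smallskip
{\bf Memory.} Within a group, the logarithm of the weight of a unit is a polynomial of degree at most two in
its vector, and this polynomial is common to the group. So a group is described by its creation time, which
together with the records determines its points, and by $O(1)$ coefficients. There are at most $T/\ell$ groups
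and $O(\ell^{d/2})$ short units. There are at most $2K$ copies, because at most $K$ copies survive a deletion.
For units outside the groups we store the vectors and the logarithms of the nonzero weights.

At the end of every step, round all coefficients and logarithms to multiples of $1/T$. The vectors are bounded,
so this multiplies each weight by $e^{O(1/T)}$. All normalizing constants, all added weights and the initial
weights of long units lie between $T^{-C}$ and $C$, and the losses are bounded. Hence every stored number is
$O(T\ln T)$ in absolute value and takes $O(\ln T)$ bits. The units take $O(T/\ln T)$ bits in all. Together with
the records, if any, they fit into $S$ bits.

\smallskip
{\bf Regret.} By (\ref{mix}), the Loss Update multiplies the weight of a unit with vector $\a$ by at least
\begin{equation}\label{grow}
\exp\Bigl(\tfrac12\bigl(\lambda(\gamma_t,y_t)-\lambda(\a\cdot\x_t,y_t)\bigr)\Bigr),
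\end{equation}
and afterwards every weight is at most $1$. Item 1 adds a total weight of at most $2/n$ per step, and item 5
adds $1/\ell$ at most $\ell$ times. Therefore rounding and the normalization in item 1 decrease the logarithm
of any weight at step $t$ by at most a number $\zeta_t\ge0$, where $\sum_t\zeta_t=O(k)$.

Fix a composite expert. On each of its segments we follow a chain of at most two units. By (\ref{grow}), half
of the regret to this chain is at most
$$
\ln\frac1w+\ln\chi+\sum_{t\text{ in the segment}}\zeta_t.
$$
Here $w$ is the weight of the first unit before the normalization in item 1 at the start of the segment. The
number $\chi$ is the ratio of the old weight to the new one when we pass to the second unit, and $\chi=1$ if
there is no second unit.

On the first segment we follow the permanent unit, so $w=\chi=1$. Consider a later segment, which starts at
step $t_0$ and uses Expert $i\le t_0$. There are two cases.

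Suppose that records are not kept, or that Expert $i$ belongs to an earlier period than $t_0$. Then the
catalogue contains all vertices of the half-open cube of $n^{-1/2}\mathbb{Z}^d$ containing $\a_i$. We follow a
short unit up to the first step $t\ge t_0$ divisible by $\ell$. If the segment continues, we pass to a long
unit created at that step. Both units are chosen by Lemma~\ref{lem-round}. Here $1/w\le n|\Gamma'|$ and
$\chi\le|{\cal A}|$.

Suppose now that records are kept and that Expert $i$ belongs to the period of $t_0$. We follow its copy, so
$1/w\le nT$. If the copy is deleted before the segment ends, its weight is below $1/K$, and its cell has
already been recorded. We pass to a long unit created at the same step, chosen by Lemma~\ref{lem-round}. The
weight of this unit is at least $1/(\ell|{\cal A}|)$, so $\chi\le\ell|{\cal A}|/K\le\ell^2|{\cal A}|/T$.
Whether or not the copy is deleted, $\chi/w\le n\max\{T,\ell^2|{\cal A}|\}$. Recall that $V\ge T$ when records
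are kept.

By (\ref{cat}), in both cases $\ln(\chi/w)\le\ln(nV)+O(\ln\ell)$. A short unit is followed for at most $\ell$
steps, so it loses at most $1/4$ more than the expert. All the long units together lose at most $T/(4n)=k/4$
more than the experts they replace. Summing over the segments, we obtain the regret
$2k\ln(nV)+O(k\ln\ln T)$. $\Box$

\medskip
Theorems~\ref{th-mem} and~\ref{th-trade} give the amount of memory needed to reach the price per switch of
{\bf GMPP}.

\begin{corollary}
Let $d\ge3$, $T\to\infty$ and $k=T^{o(1)}$. Then $R_S(T,k)\le(4+o(1))k\ln T$ if and only if
$$
S\ge\Bigl(\frac d2-1-o(1)\Bigr)T\log_2T.
$$
If $S=o(T\ln T)$, then $R_S(T,k)\ge(d+2-o(1))k\ln T$. This applies to every algorithm that stores only $o(T)$
experts and weights, with $O(\ln T)$ bits for each.
\end{corollary}

\section{Conclusion}

The minimax regret against sliding-window ridge experts has been found up to a constant per switch. For $d\ge2$
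and $k=T^{o(1)}$, the price of a switch in the bound for {\bf GMPP} can be improved only in lower-order terms.
For $d\ge3$, storage of order $T\log T$ bits is unavoidable at this price.

The results have some limitations. The signals of the hard source depend on past responses, and we do not know
whether independent identically distributed signals give the same additive precision. The memory trade-off is
proved for a fixed window, up to $O(\ln\ln T)$ per switch. The upper bounds assume that $T$ and $k$ are known
and do not restrict the running time.

\end{document}
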